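# Detection Limits for Short Segments in Linear and Non-linear Autoregressions with Martingale Difference Innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a change in the conditional mean of a contractive autoregression must last to be detectable in a series of length $n$, when the innovations are martingale differences with only an unconditional moment bound. The two regimes and the segment length are specified, the location is unknown, and power is evaluated at Gaussian innovations inside the changed segment. Under a Weibull-type moment we obtain the exact minimax boundary for both fixed and vanishing changes. It is the integral of a reciprocal Huber information, which moves from the $L^2$ to the $L^1$ distance between the regimes as the change grows. Under $p>2$ moments, a change of size $\delta$ and length $h$ requires $h\delta/n^{1/p}\to\infty$ in addition to the Gaussian condition, and the two conditions together suffice. We also study the window radius that scan methods need for fixed changes. For martingale scores with an exponential moment, the generalized likelihood ratio scan can require order $(\log n)^3$, whereas the optimal order over all scans is $(\log n)^2$. With $p$ moments the optimal radius is $n^{1/p+o(1)}$.

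## 1 Introduction

Scanning a time series with a short window is a standard way of locating several change-points at low computational cost. Yau and Zhao (2016) developed a likelihood ratio scan for autoregressive (AR) models. Ng et al. (2017) extended it to general models as the generalized likelihood ratio scan method (GLRSM), using a quasi-likelihood, an unconditional exponential moment and a window radius of order $(\log n)^3$. The cube comes from the martingale inequality of Lesigne and Volný (2001), which Fan et al. (2012) extended to Weibull-type moments. These inequalities have optimal exponents for sums, but they do not show what other statistics could achieve.

Limits for all procedures are well understood under independent or Gaussian noise. With independent $N(0,\sigma^2)$ errors, a mean shift of size $\delta$ and length $h$ becomes detectable at $h\delta^2\sim2\sigma^2\log(n/h)$; see Dümbgen and Spokoiny (2001), Arias-Castro et al. (2005) and Verzelen et al. (2023). Enikeeva et al. (2020), the work closest to ours, showed that stationary Gaussian dependence replaces $\sigma^2$ by the long-run variance. For independent heavy-tailed data, robust methods still detect a fixed shift from a logarithmic number of observations; see Cai et al. (2012) and Tang et al. (2026). Li et al. (2023) give minimax rates for heavy-tailed high-dimensional data. None of these results covers general martingale difference innovations, which are the usual setting of quasi-likelihood inference.

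In this paper we find the detection boundary in that setting, for contractive autoregressions with specified regimes and Gaussian innovations inside the changed segment. Theorem 3.1 gives one formula for all bounded change sizes under a Weibull-type moment, and identifies where the Gaussian boundary stops being valid. Theorem 3.2 shows that under polynomial moments a fixed change needs a segment of polynomial length. The logarithmic guarantees of robust methods therefore cannot be extended from independent to martingale noise. Theorems 4.1 and 4.2 give the corresponding limits for window scans with unknown parameters and a fixed stationary noise law.

Several ingredients are borrowed. Hiding a mean behind a rare large value goes back to Bahadur and Savage (1956), and our noise resembles the rational bubbles of Blanchard and Watson (1982). Our test is a betting version of the recursion of Page (1954), related to the e-detectors of Shin et al. (2024). The duality between bounded bets and mean constraints appears in Honda and Takemura (2010). Here the size of a crash grows with the improbability of the preceding path, and the permitted bet shrinks correspondingly as wealth grows.

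Section 2 describes the testing problem, and Section 3 presents the test and the boundaries. Section 4 treats the window radius of scan methods. Section 5 concludes, and Section 6 contains all proofs.

## 2 Basic settings and assumptions

Write $\boldsymbol X_t=(X_t,\dots,X_{t-q+1})$ and $\boldsymbol X_0=0$. We observe

$$X_t=m(\boldsymbol X_{t-1})+\delta\, d(\boldsymbol X_{t-1})\,1\{s<t\le s+h\}+\xi_t,\qquad t=1,\dots,n. \tag{2.1}$$

The functions $m$ and $d$ are fixed. The size $\delta=\delta_n>0$ converges to some $\delta_*\in[0,\infty)$, and the length $h=h_n$ satisfies $h\to\infty$ and $h/n\to0$. Let $Z,Z_1,Z_2,\dots$ be independent $N(0,\sigma^2)$ variables.

**Assumption 2.1.** The function $d$ is Lipschitz. For each $c\in\{0,\delta_*\}$, the map $A_c(x)=(m(x)+c\,d(x),x_1,\dots,x_{q-1})$ is a strict contraction in some norm, which may depend on $c$. If $\boldsymbol X^*_t$ is the stationary solution of $\boldsymbol X^*_t=A_{\delta_*}(\boldsymbol X^*_{t-1})+(Z_t,0,\dots,0)$, then $D=d(\boldsymbol X^*_0)$ is not almost surely zero.

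This covers changes in the intercept or coefficients of causal AR($q$) models, as well as contractive non-linear models.

**Assumption 2.2.** The moment function $G$ has one of the forms

$$\text{(E)}\quad G(x)=\exp\{(x/b)^\alpha\},\ \ 0<\alpha\le2,\ b>0;\qquad\qquad \text{(P)}\quad G(x)=x^p,\ \ p>2,$$

and $K$ is a constant with $EG(|Z|)<K<\infty$.

Call the innovations *admissible* if they are martingale differences for some filtration and $\max_tEG(|\xi_t|)\le K$. Let $\mathcal P_0$ be the set of laws of the data with no change and admissible innovations. Let $\mathcal P_1$ be the set of laws (2.1), with $0\le s\le n-h$, whose innovations are admissible and, for $s<t\le s+h$, are $N(0,\sigma^2)$ independently of the past. The minimax risk is

$$R_n=\inf_\phi\Big\{\sup_{P\in\mathcal P_0}P(\phi=1)+\sup_{P\in\mathcal P_1}P(\phi=0)\Big\},$$

where $\phi$ ranges over all tests. Some condition inside the segment is unavoidable, since a centred AR process with zero innovations carries no information about its coefficients. The lower bounds remain true for any larger $\mathcal P_1$.

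### 2.1 Huber information

For $a>0$, define

$$\rho_a(z)=\max_{|\lambda|\le1/a}\Big(\lambda z-\frac{\sigma^2\lambda^2}2\Big)=\begin{cases}z^2/(2\sigma^2),&|z|\le\sigma^2/a,\\ |z|/a-\sigma^2/(2a^2),&|z|>\sigma^2/a.\end{cases}$$

This is the loss function of Huber (1964). The maximizer $\lambda_a(z)$ is $z/\sigma^2$ clipped to $[-1/a,1/a]$. Put $L(u)=G^{-1}(e^u)$, which equals $bu^{1/\alpha}$ under (E) and $e^{u/p}$ under (P). Define

$$J(a)=E\rho_a(\delta D),\qquad I(u)=J(L(u)),$$

$$H_n=\int_{\log h}^{\log n}\frac{du}{I(u)},\qquad H_n^0=\frac{2\sigma^2\log(n/h)}{\delta^2ED^2}.$$

For $d\equiv1$, the relation $h\sim H_n^0$ is the classical Gaussian boundary. We always have $H_n\ge H_n^0$.

## 3 Detection of a short segment

### 3.1 Detection using wealth-dependent bets

Fix a small $\eta\in(0,1)$ and put $\chi(z)=\log\max(1+z,\eta)$. Let $x_n=\log n+\omega_n$, where $\omega_n\to\infty$ slowly.

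**First step: Choose starting points.** At each multiple $s'$ of $\lceil\eta h\rceil$, including zero, start a log-wealth process at $U_0=\log h$.

**Second step: Bet on the residuals.** For $k=1,\dots,h$ with $t=s'+k\le n$, let $\bar U_{k-1}$ be $U_{k-1}$ clipped to $[\log h,x_n]$. Set

$$a_k=\frac{L(\bar U_{k-1})}{1-\eta},\qquad \lambda_k=\lambda_{a_k}\big(\delta d(\boldsymbol X_{t-1})\big),\qquad U_k=\Big[U_{k-1}+\chi\big(\lambda_k\{X_t-m(\boldsymbol X_{t-1})\}\big)\Big]_+.$$

**Third step: Compare with the threshold.** Declare a change if any of these processes reaches $x_n$.

The test uses $O(n)$ evaluations of $m$ and $d$.

### 3.2 Asymptotic properties

In both theorems below, the conclusion $R_n\to0$ is achieved by this test with suitable $\eta$ and $\omega_n$.

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2(E) hold. Then $R_n\to1$ if $\limsup h/H_n<1$, and $R_n\to0$ if $\liminf h/H_n>1$.*

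To interpret the formula, suppose that $h=n^{o(1)}$ and $\delta b(\log n)^{1/\alpha}/\sigma^2\to z\in[0,\infty]$. The substitution $u=v\log n$ gives three regimes.

If $z=0$, then $H_n\sim H^0_n$, so martingale dependence costs nothing to first order.

If $0<z<\infty$, then

$$\frac{H_n}{H_n^0}\to\int_0^1\frac{ED^2/(2\sigma^2)}{E\rho_{\sigma^2zv^{1/\alpha}}(D)}\,dv.$$

This limit equals one exactly when $z|D|\le1$ almost surely. For a change in an AR coefficient, $D$ is unbounded, so the Gaussian boundary fails for every $z>0$. For an intercept change ($d\equiv1$), there is a phase transition at $z=1$. When $\alpha=1$, the limit beyond this transition is

$$\frac{2z^2+2z+4+\log(2z-1)}{8z}.$$

If $z=\infty$, then

$$H_n\sim\frac{\alpha b}{\alpha+1}\,\frac{(\log n)^{1+1/\alpha}}{\delta E|D|}.$$

The $L^1$ distance between the conditional means has now replaced the Kullback–Leibler information.

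**Theorem 3.2.** *Suppose that Assumptions 2.1 and 2.2(P) hold.*

*(a) If $\limsup h/H_n^0<1$ or $h\delta/n^{1/p}\to0$, then $R_n\to1$.*

*(b) If $h\delta=O(n^{1/p})$, then $\liminf R_n>0$.*

*(c) If $\liminf h/H_n^0>1$ and $h\delta/n^{1/p}\to\infty$, then $R_n\to0$.*

For example, with four moments, a fixed change in an AR coefficient can be detected consistently if and only if $h/n^{1/4}\to\infty$.

The lower bounds need very little dependence. The null innovations used to prove them come from a time-homogeneous mechanism and satisfy $\max_tP(\xi_t\ne Z_t)\to0$.

## 4 The window radius of scan methods

Let $W_t(h)=\{t-h+1,\dots,t+h\}$. The proof of Theorem 3.1 in Ng et al. (2017) uses the radius $(\log n)^3$ to make the statistic at each true change-point exceed its value in every change-free window. This ranking property is what permits a scan to keep only a few candidates. We now ask how small a radius can deliver it.

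### 4.1 A scan with unknown parameters

Consider a fixed number of change-points $\tau_j$, with all segments of length at least $2h$. Segment $j$ is a stretch of a fixed stationary ergodic process, with expectation $E_j$. Let $\psi_t(\theta)=\psi(\theta;X_t,\dots,X_{t-q})$ be a vector-valued estimating function, such as a quasi-score, and let $\|\cdot\|$ be the maximum norm.

**Assumption 4.1.** The function $\psi$ is continuous in $\theta$ on a compact set $\Theta$, and $E_j\sup_\theta\|\psi_t(\theta)\|^2<\infty$. For each $j$ there is a $\theta_j\in\Theta$ such that $\psi_t(\theta_j)$ is a martingale difference sequence under process $j$, with $E_jG(\|\psi_t(\theta_j)\|)<\infty$ for $G$ of type (E) or (P). Moreover,

$$\gamma=\min_j\min_\theta\max\{\|E_j\psi_t(\theta)\|,\|E_{j+1}\psi_t(\theta)\|\}>0.$$

Moving sums of estimating functions are studied by Kirch and Reckrühm (2024). We add a quadratic correction. Put

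$$u_*=\log\log n,\qquad \kappa=\frac1{2L(u_*)},\qquad c_n=2\int_0^{x_n}L(u\vee u_*)\,du,$$

and define

$$T_h(t)=\min_\theta\max_{A}\Big\{\Big\|\sum_{i\in A}\psi_i(\theta)\Big\|-\kappa\sum_{i\in A}\|\psi_i(\theta)\|^2\Big\},$$

where $A$ ranges over the two intervals $(t-h+q,t]$ and $(t+q,t+h]$.

**Theorem 4.1.** *Suppose that Assumption 4.1 holds and $h\ge2c_n/\gamma$. With probability tending to one, $T_h(\tau_j)>c_n$ for all $j$, and $T_h(t)<c_n$ whenever $W_t(h)$ lies in one segment.*

Thus a sufficiently large multiple of $(\log n)^{1+1/\alpha}$ suffices under (E). Any radius with $h/n^{1/p}\to\infty$ suffices under (P), for slowly growing $\omega_n$.

To estimate the change-points, select the leftmost $t$ with $T_h(t)\ge c_n$, discard the next $2h-1$ positions, and repeat. On the event in the theorem, this gives the correct number of change-points, each with error less than $h$.

### 4.2 Lower bounds for a fixed noise law

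Let $X_t=\delta1\{t>\tau\}+\xi_t$, where $\tau=\lfloor n/2\rfloor$ and $\delta\in(0,1)$ is fixed. A *scan* applies one measurable function, which may depend on $n$, to the observations in each window. We say that it *fails* if, for every $j$, with probability tending to one there are $j$ disjoint change-free windows whose values are at least the value at $\tau$.

For GLRSM we take the Gaussian quasi-likelihood $l_t(\theta)=\theta X_t-\theta^2/2$, written relative to $N(0,1)$, with $\Theta=[-1,1]$. If $Ee^{|\xi_t|}<\infty$, then Assumptions 3.1–3.4 of Ng et al. (2017) hold.

**Theorem 4.2.** *(a) Let $G$ be of type (E) with $\alpha\le1$, or of type (P), and let $\epsilon>0$. There is a stationary ergodic martingale difference sequence with $EG(|\xi_t|)<\infty$, not depending on $n$, for which every scan fails if*

$$h\le(1-\epsilon)\frac{\alpha b}{(\alpha+1)\delta}(\log n)^{1+1/\alpha}\ \text{ under (E)},\qquad h\le n^{1/p-\epsilon}\ \text{ under (P)}.$$

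*(b) There is such a sequence with $Ee^{|\xi_t|}<\infty$ for which the GLRSM statistic fails whenever $h\to\infty$ and $h\le(\log n)^3/(40\delta^2)$.*

Part (a) applies even to scans that know the noise law. Under an exponential moment, the exponent 3 therefore cannot be lowered for the GLRSM statistic. Changing the statistic lowers it to 2, and no further.

## 5 Conclusion

For contractive autoregressions with martingale difference innovations, the unconditional tail of the noise determines how short a detectable segment can be. Weibull-type moments lead to an exact boundary in terms of Huber information, and polynomial moments force polynomial lengths for fixed changes.

The test attaining the exact boundary uses $m,d,\delta,h,\sigma$ and $G$. With unknown parameters we have treated only fixed changes, and obtained the optimal order under (E) with $\alpha\le1$ and the optimal exponent under (P). The limiting risk when $h\delta\asymp n^{1/p}$ is not determined here.

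## 6 Proofs

Throughout, $n$ is large, $N=\log(n/h)$, and $C$ denotes constants independent of $n$, $s$ and $t$. Let $Q_x$ be the law of the changed recursion with innovations $Z_k$, started from state $x$.

The map $A_\delta$ is a contraction, uniformly for large $n$. Hence, under $Q_x$,

$$E\|\boldsymbol X_k\|^j\le C_j(1+\|x\|^j),\qquad \max_{k\le h}\|\boldsymbol X_k\|\le C\big(1+\|x\|+\max_{k\le h}|Z_k|\big). \tag{6.1}$$

Model (2.1) switches regime at most twice. So, with or without a change, Minkowski's inequality gives

$$\max_{r\le t}EG(|\xi_r|)\le K\quad\Longrightarrow\quad \max_{r\le t}E\|\boldsymbol X_r\|^2\le C. \tag{6.2}$$

With $\lambda=\lambda_a(z)$ and $\mu=z-\sigma^2\lambda$, the definition of $\rho_a$ gives

$$\rho_a(z)=\frac{\sigma^2\lambda^2}2+\frac{|\mu|}a\in\Big[\frac{\lambda z}2,\lambda z\Big],\qquad \frac a{a'}\rho_a\le\rho_{a'}\le\rho_a\quad(a\le a'). \tag{6.3}$$

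Consequently,

$$J(a)=\delta^2E\rho_{a\delta}(D)\asymp\min(\delta^2,\delta/a). \tag{6.4}$$

Put $f_a(x)=\rho_a(\delta d(x))/J(a)$. Since $\rho_a'=\lambda_a$, we have, uniformly in $a$,

$$f_a(x)\le C(1+\|x\|^2),\qquad|f_a(x)-f_a(y)|\le C(1+\|x\|+\|y\|)\|x-y\|. \tag{6.5}$$

Under (E), (6.3) gives $1/I(u)\le4^{1/\alpha}/I(u')$ for $u\le2\log n$ and $u'\ge\frac12\log n$. Averaging over $u'$ in the upper half of $[\log h,\log n]$ yields

$$1/I(u)\le2\cdot4^{1/\alpha}H_n/N,\qquad 0<u\le2\log n. \tag{6.6}$$

Finally,

$$|\chi(z)|\le|z|/\eta,\qquad\chi(z)\ge z-\frac{z^2}{2\eta},\qquad\chi(z)\ge z-\frac{z^2}2-\frac{|z|^3}\eta. \tag{6.7}$$

For $z\ge\eta-1$, these follow by integrating derivatives and using $1+z\ge\eta$. They extend to $z<\eta-1$ by monotonicity.

The theorems rest on three lemmas, which are proved at the end of the section.

**Lemma 6.1.** *Let $a_1,\dots,a_h$ be positive random variables with $\sum_{k<h}E\min\{1,|\log(a_{k+1}/a_k)|\}=o(h)$. Under $Q_x$, uniformly for bounded $x$,*

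$$\max_{k\le h}\Big|\sum_{j\le k}\{f_{a_j}(\boldsymbol X_{j-1})-1\}\Big|=o_p(h).$$

**Lemma 6.2.** *Let $y_k$ be martingale differences with $EG(|y_k|)\le K$. Let $U_0=u_0\ge0$ and $U_k=[U_{k-1}+\chi(\lambda_ky_k)]_+$. Suppose that $\lambda_k$ is predictable and $|\lambda_k|\le(1-\eta)/L(U_{k-1}\vee1)$ whenever $U_{k-1}<x$. Then, with $C$ depending only on $G$,*

$$P\big(\max_{k\le M}U_k\ge x\big)\le\{e^{u_0}+M(1+CK)\}e^{-x}.$$

**Lemma 6.3.** *Let $0<a_1\le\dots\le a_h$ be deterministic with $a_h=O(a_1)$. Put $v_k=\sum_{j\le k}J(a_j)$ and $\Gamma=EG(|Z|+\delta\log h)$.*

*(a) Suppose that there are $w\to\infty$ and $\pi>0$ with $v_h=O(w)$ and*

$$n\pi e^{-v_h-w}\to\infty,\qquad\pi h\Gamma\to0,\qquad\pi v_he^{w}\max_ke^{-v_{k-1}}G(a_k)\to0. \tag{6.8}$$

*Then $R_n\to1$.*

*(b) If $v_h=O(1)$, $G(a_h)=O(n)$ and $h\Gamma=o(n)$, then $\liminf R_n>0$.*

**Proof of the lower bound in Theorem 3.1.** Suppose that $h\le(1-\epsilon)H_n$. Let $u(\cdot)$ solve $u'=I(u)$ with $u(0)=\log h+\eta N$, and put $a_k=L(u(k))$.

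By (6.6), removing a total length $6\eta N$ from the range of integration reduces $H_n$ by at most $12\cdot4^{1/\alpha}\eta H_n$. For small $\eta$ we therefore have $u(h)\le\log n-5\eta N$. Also $u(0)\ge\eta\log n$, so $a_h=O(a_1)$.

Since $I$ is non-increasing,

$$u(k+1)-u(k)\le J(a_k)\le u(k)-u(k-1).$$

It follows that

$$v_h\le(1-6\eta)N,\qquad e^{-v_{k-1}}G(a_k)\le e^{u(1)}\le Che^{\eta N}.$$

Take $w=\eta N$ and $\pi=h^{-1}e^{-4\eta N}$. The first quantity in (6.8) is at least $e^{\eta N}$, and the third is at most $CNe^{-2\eta N}$.

For the second, Assumption 2.2 gives $\log\Gamma\le C\{1+(\delta\log h)^2\}$; when $\alpha=2$, note that it forces $b^2>2\sigma^2$. By (6.4) and $h\le H_n$, we have $h\delta^2\le C(\log n)^{1+1/\alpha}$. If $h\ge(\log n)^{2+2/\alpha}$, this implies $\delta\log h=O(1)$. Otherwise $\delta\log h=O(\log\log n)$ and $N\sim\log n$. In both cases $\log\Gamma=o(N)$, so $\pi h\Gamma\to0$. Lemma 6.3(a) applies. ∎

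**Proof of Theorem 3.2(a) and (b).** Suppose first that $h\le(1-6\eta)H_n^0$ for some $\eta>0$. Take $a_k=1$, $w=\eta N$ and $\pi=h^{-1}e^{-4\eta N}$. Since $J(1)\le\delta^2ED^2/(2\sigma^2)$, we have $v_h\le(1-6\eta)N$. Moreover, $\delta^2\le CN/h$ gives $\Gamma\le CN^{p/2}$. Thus (6.8) holds.

For the other assertions take $a_k=h\delta$. Then $v_h\le E|D|$, $G(a_h)=(h\delta)^p$, and

$$h\Gamma\le Ch+Ch(\delta\log h)^p=o(n)+o\{(h\delta)^p\}.$$

If $h\delta=O(n^{1/p})$, Lemma 6.3(b) applies. If $h\delta=o(n^{1/p})$, then (6.8) holds with $\pi=e^{2w}/n$ and $w\to\infty$ sufficiently slowly. ∎

**Proof of the upper bounds in Theorems 3.1 and 3.2.** Under $\mathcal P_0$, Lemma 6.2 bounds the rejection probability of each wealth process by $Che^{-x_n}$. There are $O(n/h)$ processes, so the size is $O(e^{-\omega_n})$.

We next choose $\omega_n=o(N)$ so that

$$\limsup\frac1h\int_{\log h}^{x_n}\frac{du}{I(u)}<1,\qquad\frac1{I(x_n)}=o(h). \tag{6.9}$$

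Under (E), this follows from (6.6). Under (P), let $\omega_n$ grow so slowly that $L(x_n)=o(h\delta)$. By (6.4) and dominated convergence as $a\delta\to0$, for every $\epsilon>0$,

$$\frac1{J(a)}\le(1+\epsilon)\frac{2\sigma^2}{\delta^2ED^2}+C_\epsilon\frac a\delta.$$

Since $\int_{-\infty}^{x_n}L(u)\,du=pL(x_n)$, (6.9) follows.

Under any law in $\mathcal P_1$, some wealth process makes its first $h'=\lfloor(1-\eta)h\rfloor$ bets inside the changed segment. By (6.2), the state at its starting time is uniformly tight. It therefore suffices to work under $Q_x$ with $x$ bounded.

Let $\bar u$ denote $u$ clipped to $[\log h,x_n]$, and put

$$F(y)=\int_{\log h}^y\frac{du}{J\{L(\bar u)/(1-\eta)\}}.$$

This function is increasing and convex, and $F(U_0)=0$. Writing $\Delta_k=\delta d(\boldsymbol X_{k-1})$, we obtain

$$F(U_{h'})\ge\sum_{k\le h'}\frac{\chi\{\lambda_k(\Delta_k+Z_k)\}}{J(a_k)}.$$

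By (6.3), both $\lambda_k^2|\Delta_k|$ and $|\lambda_k|^3$ are at most $C\rho_{a_k}(\Delta_k)/a_k$. The last inequality in (6.7) then bounds the $k$th summand below by

$$f_{a_k}(\boldsymbol X_{k-1})+\frac{\lambda_kZ_k}{J(a_k)}-\frac{\lambda_k^2(Z_k^2-\sigma^2)}{2J(a_k)}-\frac C{a_k}f_{a_k}(\boldsymbol X_{k-1})(1+|\Delta_k|+|Z_k|)^3.$$

We sum the four terms separately, using (6.1), (6.5) and $\lambda_k^2/J(a_k)\le Cf_{a_k}(\boldsymbol X_{k-1})$.

- The function $\log L$ is Lipschitz on $[1,\infty)$, so (6.7) gives $E|\log(a_{k+1}/a_k)|\le C/L(\log h)\to0$. By Lemma 6.1, the first terms sum to $h'+o_p(h)$.
- The second terms form a martingale with variance at most $Ch/I(x_n)=o(h^2)$.
- The third terms form a martingale with variance $O(h)$.
- The fourth terms have total absolute mean $O\{h/L(\log h)\}=o(h)$.

Hence $F(U_{h'})\ge(1-\eta)h-o_p(h)$. On the other hand, (6.3) gives $F(x_n)\le(1-\eta)^{-1}\int_{\log h}^{x_n}du/I(u)$. For small $\eta$, (6.9) shows that $U_{h'}>x_n$ with probability tending to one, uniformly over $\mathcal P_1$. ∎

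**Proof of Theorem 4.1.** Within segment $j$, omitting its first $q$ times, let $y_t$ be a coordinate of $\psi_t(\theta_j)$ or its negative. Apply Lemma 6.2 with $\eta=1/2$, $u_0=0$ and $\lambda_t=1/\{2L(U_{t-1}\vee u_*)\}$. With probability $1-O(e^{-\omega_n})$, all of these finitely many processes stay below $x_n$.

The function $\Phi(x)=2\int_0^xL(u\vee u_*)\,du$ is increasing and convex. By (6.7),

$$\Phi(U_t)-\Phi(U_{t-1})\ge\chi(\lambda_ty_t)/\lambda_t\ge y_t-\kappa y_t^2.$$

On the above event, every interval sum of $y_t-\kappa y_t^2$ is therefore less than $\Phi(x_n)=c_n$. Taking $\theta=\theta_j$ proves the assertion for change-free windows.

At the change-points we use the uniform ergodic theorem (Ranga Rao, 1962). It states that averages of a stationary ergodic sequence of continuous random functions on a compact metric space, with integrable supremum, converge uniformly to their mean. The convergence holds almost surely, and in $L^1$ by uniform integrability. Since $\kappa\to0$, this gives $T_h(\tau_j)/h\ge\gamma-o_p(1)$, whereas $c_n/h\le\gamma/2$. ∎

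**Proof of Theorem 4.2(a).** Fix $r\in(0,1)$ and define $u_k$ by $\int_0^{u_k}L(rv)\,dv=\delta k$. At each integer time, independently, start a Poisson(1) number of independent bubbles. A bubble born at $s$ that has not yet crashed contributes $\delta$ at time $s+k$ with probability $e^{-(u_k-u_{k-1})}$. Otherwise it contributes $-\delta/(e^{u_k-u_{k-1}}-1)$ and ends. Each contribution has conditional mean zero.

The lifetime $\zeta$ satisfies $P(\zeta>k)=e^{-u_k}$, so $E\zeta<\infty$. A crash at age $k$ has size at most $\delta/(u_k-u_{k-1})\le L(ru_k)$. Since $u_k-u_{k-1}\le u_1$, the $G$-moment of the crash is at most

$$\sum_k(e^{-u_{k-1}}-e^{-u_k})e^{ru_k}\le e^{u_1}\int_0^\infty e^{-(1-r)u}\,du<\infty.$$

Let $\xi_t$ be the sum of all contributions at time $t$. This is a martingale difference sequence. It is stationary and ergodic because it is a shift-equivariant function of an i.i.d. sequence. Its marginal law is compound Poisson, with jumps of finite $G$-moment. For the stated $G$, the function $\tilde G=1\vee G$ satisfies $\tilde G(x+y)\le C\tilde G(x)\tilde G(y)$. Hence $EG(|\xi_t|)<\infty$.

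For $r$ close to one, the bound on $h$ implies $u_h\le r\log n$. Call a bubble *long* if $\zeta>h$. Long bubbles are then born at rate at least $n^{-r}$.

Fix $M$. For small $c>0$, choose $M$ intervals of length $\lfloor cn\rfloor$ in $(0,\tau)$, at distance at least $3cn$ from one another and from $0$ and $\tau$. In the $i$th interval, add one independent long bubble at a uniformly chosen time $t_i$. This replaces $M$ Poisson counts with diverging means by the same counts plus one. It therefore changes the law of the data by $o(1)$ in total variation.

Since $P(\zeta>cn)=o(1/n)$, all added bubbles end within $cn$ steps with probability tending to one. The probability that an original bubble with $\zeta>cn$ meets a given window is at most $E[(\zeta+2h)1\{\zeta>cn\}]\to0$. We may therefore delete those bubbles.

Up to $o(1)$ in total variation, the windows at $t_1,\dots,t_M,\tau$ are now independent and identically distributed. Each consists of a step from $0$ to $\delta$ plus a stretch of the same stationary $cn$-dependent noise. By exchangeability, the probability that fewer than $j$ of the first $M$ scan values are at least the last one is at most $j/(M+1)+o(1)$. Since $M$ is arbitrary, the scan fails. ∎

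**Proof of Theorem 4.2(b).** We use a rare large volatility factor, as in the examples of Lesigne and Volný (2001) and Fan et al. (2012). For each integer $\ell\ge2$, let spells of level $\ell$ and duration $\ell^4$ be born according to independent Poisson processes on $\mathbb Z$ with rates $e^{-\ell}\ell^{-6}$. Let $Y_t$ be the highest level covering $t$, or $1$ if there is none. Put $\xi_t=Y_t\varepsilon_t$, where the $\varepsilon_t$ are independent symmetric signs. This is a stationary ergodic martingale difference sequence with $Ee^{|\xi_t|}\le e+\sum\ell^{-2}$.

Take $\ell=\lfloor\frac12\log n\rfloor$, so that $\ell^4\ge2h$. The number of spells of this level inside $(0,\tau)$ is Poisson with mean $n^{1/2-o(1)}$. The expected number of them that meet another spell of level at least $\ell$ is $n^{o(1)}$. With probability tending to one, there are thus $n^{0.49}$ disjoint change-free windows on which $Y_t=\ell$.

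We use the standard binomial estimate

$$P\{\mathrm{Bin}(h,1/2)=j\}\ge(h+1)^{-1}e^{-h(2j/h-1)^2}$$

with $j=\lceil h(1+\delta/\ell)/2\rceil$. Given $Y$, each of these windows independently has left mean $y_1\le-\delta$ and right mean $y_2\ge\delta$ with probability at least

$$(h+1)^{-2}\exp\{-2h\delta^2/\ell^2-O(1)\}\ge n^{-1/5-o(1)}.$$

So at least $n^{1/4}$ of them do, with probability tending to one.

The GLRSM statistic equals $g(y_1)+g(y_2)-2g\{(y_1+y_2)/2\}$, where $g(y)=\max_{|\theta|\le1}(\theta y-\theta^2/2)$. By convexity, it does not decrease when $y_1$ and $y_2$ move apart. It is therefore at least $2g(\delta)=\delta^2$ in those windows. At $\tau$ it converges in probability to $\delta^2/4$. ∎

**Proof of Lemma 6.1.** Drive $\boldsymbol X$ and $\boldsymbol X^*$ by the same innovations. By contraction, their $L^2$ distance at time $k$ is at most $C(\beta^k+|\delta-\delta_*|)$ for some $\beta<1$. By (6.5), replacing $\boldsymbol X$ with $\boldsymbol X^*$ costs $o(h)$ in $L^1$.

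The function $f_a$ depends on $(a,\delta)$ only through $a\delta$. It extends continuously to $a\delta\in[0,\infty]$, with end values $d^2/ED^2$ and $|d|/E|D|$. By (6.5) and the uniform ergodic theorem,

$$\epsilon_B=E\sup_a\Big|\frac1B\sum_{j\le B}\{f_a(\boldsymbol X_j^*)-1\}\Big|\to0\qquad\text{as }B\to\infty.$$

Cut time into blocks of fixed length $B$, and replace each $a_j$ by its value $a_{j'}$ at the start of its block. By (6.3) and (6.5), the $j$th term changes by at most

$$C(1+\|\boldsymbol X^*_{j-1}\|^2)\min\{1,|\log(a_j/a_{j'})|\}.$$

The hypothesis and the Cauchy–Schwarz inequality show that these changes have total mean $o(h)$. The absolute sums over complete blocks have total mean at most $h\epsilon_B$. The largest contribution of an incomplete block is $O_p(\sqrt h)$, because $\boldsymbol X_0^*$ has four moments. Let $h\to\infty$ and then $B\to\infty$. ∎

**Proof of Lemma 6.2.** Put $W_k=e^{U_k}$. Then

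$$W_k\le1+W_{k-1}(1+\lambda_ky_k)+W_{k-1}(\eta-1-\lambda_ky_k)_+.$$

Suppose that $U_{k-1}<x$, and write $v=U_{k-1}\vee1$ and $z=|y_k|/L(v)$. The last term vanishes if $z\le1$, and is otherwise at most $ze^v$.

For $z>1$ we have $G(|y_k|)=z^pe^v$ under (P), and $G(|y_k|)=e^{vz^\alpha}\ge e^ve^{z^\alpha-1}$ under (E). In both cases the last term is at most $CG(|y_k|)$.

Let $T$ be the first time at which $U_k\ge x$. The factor $W_{k-1}\lambda_k1\{T\ge k\}$ is bounded and predictable, so

$$e^xP(T\le M)\le EW_{T\wedge M}\le e^{u_0}+M(1+CK).\qquad∎$$

**Proof of Lemma 6.3.** For a path starting at time $s$, define the following quantities at age $k$, that is, at time $t=s+k$:

$$\Delta_k=\delta d(\boldsymbol X_{t-1}),\qquad\lambda_k=\lambda_{a_k}(\Delta_k),\qquad\mu_k=\Delta_k-\sigma^2\lambda_k,$$

$$V_k=V_{k-1}+\rho_{a_k}(\Delta_k)+\lambda_k\{X_t-m(\boldsymbol X_{t-1})-\Delta_k\},\qquad V_0=0.$$

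Let $\mathcal C_k$ be the event that $V_{j-1}\ge v_{j-1}-w$ and $|\Delta_j|\le\delta\log h$ for all $j\le k$. It is determined before time $s+k$.

*Construction.* Call time $s\ge0$ *free* if no episode started during the preceding $h-1$ times. At a free time, start an episode with probability $\pi$, independently of the past. The episode is *alive* at age $k\le h$ if it has not crashed earlier and $\mathcal C_k$ holds. In that case, using a coin independent of $Z_t$, put

$$\xi_t=\begin{cases}Z_t+\mu_k&\text{with probability }e^{-|\mu_k|/a_k},\\ -\mu_k/(e^{|\mu_k|/a_k}-1)&\text{otherwise (a crash)}.\end{cases}$$

At all other times put $\xi_t=Z_t$. The conditional mean of $\xi_t$ is zero. A crash has size at most $a_k$ and, by (6.3), conditional probability at most $\rho_{a_k}(\Delta_k)$.

Let $P$ be the resulting law with no change. Define $P_s$ by running the same mechanism up to time $s$, cancelling any current episode, and drawing the next $h$ observations from $Q_{\boldsymbol X_s}$. The mechanism then resumes with time $s+h$ free.

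Let $\varphi$ be the density of $Z$. By (6.3),

$$\frac{e^{-|\mu_k|/a_k}\varphi(y-\mu_k)}{\varphi(y-\Delta_k)}=\exp\{-\rho_{a_k}(\Delta_k)-\lambda_k(y-\Delta_k)\}.$$

Consider an episode started from state $x$. On the event that it is alive at age $k$ and does not crash then, its first $k$ observations therefore have the sub-probability law

$$e^{-V_k}1_{\mathcal C_k}\,dQ_x. \tag{6.10}$$

*Admissibility.* By (6.10), (6.5) and (6.1), this episode crashes at age $k$ with probability at most

$$E_{Q_x}\big[e^{-V_{k-1}}1_{\mathcal C_k}\rho_{a_k}(\Delta_k)\big]\le Ce^{w-v_{k-1}}J(a_k)(1+\|x\|^2).$$

Under $P$ or any $P_s$, suppose inductively that $EG(|\xi_r|)\le K$ for $r<t$. Using (6.2) and summing over the possible ages of an episode at time $t$, we get

$$EG(|\xi_t|)\le EG(|Z|)+\pi h\Gamma+C\pi v_he^w\max_ke^{-v_{k-1}}G(a_k). \tag{6.11}$$

Under (6.8), this is less than $K$ for large $n$. Hence $P\in\mathcal P_0$ and $P_s\in\mathcal P_1$. Also $P(\xi_t\neq Z_t)\le\pi h\to0$.

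*Typical changed paths.* Under $Q_x$,

$$V_k-v_k=\sum_{j\le k}J(a_j)\{f_{a_j}(\boldsymbol X_{j-1})-1\}+\sum_{j\le k}\lambda_jZ_j.$$

Lemma 6.1 applies because $\sum_j\log(a_{j+1}/a_j)=O(1)$. The weights $J(a_j)$ are non-increasing, and $hJ(a_1)\le Cv_h$ by (6.3). Summation by parts shows that the first sum is $o_p(v_h)$, uniformly in $k$. For bounded $x$, the second is a martingale with variance at most $Cv_h$.

By Doob's inequality, (6.1) and (6.2), under $P_s$ and uniformly in $s$,

$$\max_k|V_k-v_k|=o_p(v_h)+O_p(\sqrt{v_h}),\qquad\max_k|\Delta_k|=O_p(\delta\sqrt{\log h}). \tag{6.12}$$

Let $\mathcal B_s$ be the event that the path starting at $s$ satisfies $\mathcal C_h$ and $V_h\le v_h+w$. Under the conditions of (a), (6.12) gives $P_s(\mathcal B_s)\to1$ uniformly in $s$.

*The mixture.* We use a truncated second moment argument. Under $P$, put

$$\Lambda_s=\pi^{-1}e^{V_h}\,1\{\text{an episode starts at }s\text{ and does not crash}\}\,1_{\mathcal B_s}.$$

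By (6.10), the distribution of the data under $\Lambda_s\,dP$ is that under $P_s$ restricted to $\{s\text{ is free}\}\cap\mathcal B_s$. Let $\bar\Lambda$ be the average of $\Lambda_s$ over $0\le s\le n-h$. For every test $\phi$,

$$\max_sP_s(\phi=0)\ge E[\bar\Lambda1\{\phi=0\}],\qquad E\bar\Lambda\ge\min_sP_s(\mathcal B_s)-\pi h. \tag{6.13}$$

If $0<s'-s<h$, then $\Lambda_s\Lambda_{s'}=0$. If $s'-s\ge h$, conditioning on everything before the starting decision at $s'$ gives $E\Lambda_s\Lambda_{s'}\le1$. Finally, $E\Lambda_s^2\le\pi^{-1}e^{v_h+w}$. Therefore

$$E\bar\Lambda^2\le1+\frac{e^{v_h+w}}{(n-h+1)\pi}. \tag{6.14}$$

Under (6.8), it follows that $\bar\Lambda\to1$ in $L^2(P)$. Then (6.13) gives $P(\phi=1)+\max_sP_s(\phi=0)\ge1-o(1)$ for every test, which proves (a).

For (b), use (6.12) to choose a constant $w$ such that $P_s(\mathcal B_s)\ge3/4$ for all $s$ and large $n$. Take $\pi=c/n$, with $c>0$ so small that the right side of (6.11) is less than $K$. Then $E\bar\Lambda\ge1/2$ by (6.13), and $E\bar\Lambda^2\le C$ by (6.14). The Cauchy–Schwarz inequality gives

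$$\max_sP_s(\phi=0)\ge\tfrac12-\{CP(\phi=1)\}^{1/2}.$$

Hence $\liminf R_n>0$. ∎
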